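\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Ot}{\widetilde O}
\numberwithin{equation}{section}

\title[Efficient Approximation of Rank U-Statistics]{Efficient Approximation of Rank U-Statistics of Any Fixed Order and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nearly linear time exact algorithms are known only for special rank statistics, such as Kendall's $\tau$ and the Bergsma--Dassios sign covariance. We show that every rank U-statistic of fixed order and dimension can be estimated without bias in $O(n\log n)$ time, with root mean squared error $O(n^{-3/2+\gamma})$ on every sample of size $n$, for any fixed $\gamma>0$. This is negligible whenever the sampling error has order at least $1/n$. More generally, up to logarithmic factors, $T$ orthogonal range counts give error $T^{-1}$ deterministically and $T^{-3/2}$ with randomization. For $T$ up to a small multiple of $n$, these rates are optimal among algorithms based on range counts, for every rank U-statistic that is not constant on data without ties. A second estimator handles every order of degeneracy when the coordinates are continuous and mutually independent. Finally, for $n$ observations of $n$ variables, all pairwise values of a fixed rank U-statistic can be estimated, each with error $o(1/n)$, in truly subcubic time.
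\end{abstract}

\maketitle

\section{Introduction}

Many nonparametric tests use a U-statistic whose kernel sees only the relative order of its arguments. Kendall's $\tau$ is such a statistic of order two. The sign covariance $t^*$ of \citet{bd}, which unlike $\tau$ yields a consistent test of independence, has order four. The definition of a statistic of order $k$ involves about $n^k$ terms. For $t^*$, \citet{wdl} brought the cost down to $O(n^2\log n)$ by counting points in rectangles. \citet{hh} improved this to $O(n^2)$, and \citet{el} reached nearly linear time for data without ties.

These gains depend on identities that most rank statistics lack. General bivariate statistics of order four are as hard to evaluate as the number of $4$-cycles in a sparse graph \citep{dg}. The known exact algorithms take about $n^{7/4}$ time for order five, $n^2$ for orders six and seven \citep{bl}, and $n^{k/4+o(k)}$ for order $k$ \citep{bkm}. In dimension $d$, the algorithms of \citet{wdm} take about $n^2$ time for their multivariate extensions of $t^*$, and $n^d$ for their version of the Blum--Kiefer--Rosenblatt statistic.

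The usual substitute for exact evaluation is resampling \citep{blom}. \citet{wdl} judged it by its \emph{relative variance}, the variance of the substitute divided by that of the exact statistic. For $1000$ observations of two independent variables, they found that averaging over $12800$ random quadruples gives a relative variance of $57$. The cause is degeneracy: under independence $t^*$ fluctuates on the scale $1/n$, and resampling needs far more than $n^2$ quadruples to resolve this scale \citep{janson}.

We show here that this scale can be resolved, for every rank U-statistic, in the time needed to sort the data. The method also uses only counts of points in boxes, and we prove that it makes optimal use of them up to logarithmic factors. When cost is measured in such counts, the order, the dimension and the consistency of a nonconstant statistic have no effect on the exponents.

\subsection{Background and Setup}

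Fix $k\ge2$ and $d\ge1$. The \emph{pattern} of a tuple $(z_1,\dots,z_k)$ of points in $\R^d$ is the array of the values $\sign(z_{ij}-z_{i'j})$, for $i\ne i'$ and $1\le j\le d$. The tuple is \emph{untied} if none of these values is zero. A \emph{rank kernel} is a function $h$ of the pattern. For a sample $z_1,\dots,z_n$ with $n\ge k$, put $(n)_k=n!/(n-k)!$ and
\[
U(h)=\frac1{(n)_k}\sum_{m_1,\dots,m_k\text{ distinct}}h(z_{m_1},\dots,z_{m_k}),\qquad
V(h)=\frac1{n^k}\sum_{m_1,\dots,m_k}h(z_{m_1},\dots,z_{m_k}).
\]
Our target is $U=U(h)$ for a fixed rank kernel $h$. We may take $h$ to be symmetric with $|h|\le1$. The statistic $t^*$ is an example with $k=4$ and $d=2$.

The \emph{rank} of an observation in coordinate $j$ is the number of observations with a strictly smaller $j$th coordinate. All ranks are found in $O(n\log n)$ time. A \emph{range count} is the number of observations whose vector of ranks lies in a given box, that is, in a product of $d$ intervals. Arithmetic operations and draws of uniform random integers have unit cost. Constants may depend on $h$, $k$, $d$ and $\gamma$, and $\Ot$ hides a power of $\log n$ that depends on $k$ and $d$. We write $E^*$ and $\Var^*$ for mean and variance over the random choices of an algorithm, with the data held fixed.

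\begin{thm}\label{thm:main}
For every rank kernel the following hold on every sample, with or without ties.
\begin{enumerate}[(i)]
\item For fixed $0<\gamma<1$, an estimate $\hat U$ with $E^*\hat U=U$ and $\Var^*\hat U=O(n^{-3+\gamma})$ can be computed from the ranks in $O(n)$ time.
\item For $T\ge1$, with $\Ot(T)$ range counts and in $\Ot(n+T)$ time, one can compute deterministically a number within $T^{-1}$ of $U$. At the same cost one can compute an estimate $\hat U$ with $E^*\hat U=U$ and $\Var^*\hat U\le T^{-3}$.
\end{enumerate}
\end{thm}

Thus $\Ot(T)$ range counts give the worst-case accuracy of $T^3$ resampled tuples. Both exponents in (ii) are best possible, for each statistic individually.

\begin{thm}\label{thm:lower}
Let the symmetric rank kernel $h$ be nonconstant on untied tuples. There is $c>0$ such that the following holds for $1\le T\le cn$. Any algorithm that sees the data only through $T$ adaptively chosen range counts has, on some untied sample of size $n$, root mean squared error at least $cT^{-3/2}$. If it is deterministic, it has error at least $cT^{-1}$ on some such sample.
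\end{thm}

Suppose now that the observations are drawn independently from a fixed law, under which $h$ is not almost surely constant. Let $r\geq1$ be the least integer for which the conditional mean of $h$ given $r$ of its arguments is not almost surely constant. Then $\Var U$ has exact order $n^{-r}$ \citep[Section 5.2]{serfling}. The nondegenerate case is $r=1$, while $t^*$ and Hoeffding's $D$ have $r=2$ for independent continuous variables \citep{ld}. Since
\[
\Var\hat U=\Var U+E\Var^*\hat U,
\]
the estimate in Theorem~\ref{thm:main}(i) has relative variance $1+O(n^{r-3+\gamma})$. This tends to one whenever $r\le2$, and the algorithm need not know the law or $r$. For $r\geq3$, part (ii) gives relative variance tending to one in $\Ot(n^{r/3})$ time. Under mutual independence, linear time suffices for every $r$.

\begin{thm}\label{thm:null}
Let $h$ be as in Theorem~\ref{thm:lower} and fix $0<\gamma<1$. There is an estimate $\tilde U$, computed from the ranks in expected time $O(n)$, with $E^*\tilde U=U$ on every untied sample. If the observations are drawn independently from a law with continuous and mutually independent coordinates, its relative variance is $1+O(n^{-1+\gamma})$.
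\end{thm}

High-dimensional tests such as those of \citet{ld} involve a bivariate statistic for all pairs among $p$ variables. For $p=n$, merely reading the data of each pair in turn takes order $n^3$ time. Let $\omega$ denote the exponent of matrix multiplication.

\begin{thm}\label{thm:matrix}
Fix a rank kernel with $d=2$ and $0<\delta<2/3$. Given $n$ observations of $n$ variables, one can compute in $n^{\omega+2/3+2\delta+o(1)}$ arithmetic operations, for every pair of variables, an estimate $\hat U$ with $E^*\hat U=U$ and $\Var^*\hat U=O(n^{-2-3\delta})$.
\end{thm}

With $\delta=0.01$ and the bound $\omega\le9/4$ of \citet{openai}, the cost is $O(n^{2.94})$. Older bounds on rectangular products also give a subcubic cost, as we explain in Section~\ref{sec:matrix}.

Several ingredients are borrowed. Recursion over tuples of boxes is the multi-tree method of \citet{gm}, which \citet{hgi} combined with stratified sampling. Drawing one point per stratum is an idea of \citet{haber}, and \citet{kz} study stratified designs for U-statistics. The Cauchy--Schwarz step in Lemma~\ref{lem:sqrt} is the one behind size bounds and sampling algorithms for database joins \citep{agm,dlt}. The lower bound hides signs in small cells, following \citet{bakhvalov}, and Section~\ref{sec:matrix} bins ranks before multiplying matrices, as does \citet{matousek}. The closest approximation result we know is that of \citet{bms}, who count bivariate patterns of order at most five to within a factor $1+\varepsilon$ in nearly linear time for fixed $\varepsilon$. Their guarantee is stronger than ours for very rare patterns. It does not cover general order or dimension, and a fixed relative error does not resolve the scale $1/n$.

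\subsection{A Preliminary Lemma}\label{sec:tree}

Let $\Gamma=\{0,\dots,2^L-1\}^d$. A \emph{dyadic interval} is one obtained from $\{0,\dots,2^L-1\}$ by repeated halving, and a \emph{dyadic box} is a product of $d$ of them. We define a tree whose nodes are sets
\[
v=B_1\times\dots\times B_k\subseteq\Gamma^k,
\]
where each $B_i=I_{i1}\times\dots\times I_{id}$ is a dyadic box.

The root is $\Gamma^k$. The tree is grown in $dL$ steps, the first $L$ devoted to coordinate $1$, the next $L$ to coordinate $2$, and so on. At a step devoted to coordinate $j$, a \emph{group} of a node is a maximal set of at least two indices $i$ having the same interval $I_{ij}$. The children of the node are obtained by replacing $I_{ij}$ with one of its halves, for every $i$ that belongs to a group, in all possible ways. A node without groups has a copy of itself as its only child.

Each node above depth $dL$ is partitioned by its at most $2^k$ children. In each coordinate, any two intervals of a node are equal or disjoint. At depth $dL$, an interval shared by two indices is a single point. Hence all tuples in a leaf $v$ have the same pattern, and a rank kernel $g$ takes a single value $g(v)$ there.

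Given a probability measure $\mu$ on $\Gamma$, define the \emph{weight} $w(v)=\prod_i\mu(B_i)$. The weights at each depth sum to one. All our algorithms rest on the fact that even their square roots have a small sum.

\begin{lem}\label{lem:sqrt}
For every $\mu$, the sum over all nodes of the tree satisfies
\[
\sum_v\sqrt{w(v)}\le\Lambda:=(dL+1)\big(k!\,(L+1)^{k-1}\big)^d.
\]
\end{lem}

\begin{proof}
The \emph{type} of a node records its depth and, for each coordinate and each pair of indices, whether their intervals have become disjoint. If they have, it also records the step at which this happened and which interval lies to the left. The type of a node determines the type of its parent.

There are at most $\Lambda$ types. To see this, fix the depth and a coordinate, and list the $k$ indices so that their intervals appear from left to right. For each of the $k-1$ neighbouring pairs, note at which of the $L$ steps it was separated, or that it has not been. Indices that share an interval at any stage are consecutive in the list. So any two indices were separated at the earliest step noted between them, if there is one. The list and the notes therefore determine the part of the type that concerns this coordinate, and there are at most $k!(L+1)^{k-1}$ choices for them.

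It remains to show that $\sum\sqrt{w(v)}\le1$ over the nodes of any one type. By induction on the depth, it suffices to show that the children $u$ of $v$ having a given type satisfy $\sum\sqrt{w(u)}\le\sqrt{w(v)}$. We may assume $w(v)>0$. For an index $i$ in a group, let $a_i$ be the fraction of $\mu(B_i)$ lying in the left half of $B_i$. The ratio $\sqrt{w(u)/w(v)}$ is a product with one factor for each group, and the sum over $u$ factors accordingly.

If the type says that a group is split at this step, then it dictates the half taken by each member. There is one choice, with a factor of at most one. Otherwise the whole group $G$ moves left or the whole group moves right. For two distinct members $i,i'$ of $G$, these two choices contribute
\[
\prod_{\ell\in G}\sqrt{a_\ell}+\prod_{\ell\in G}\sqrt{1-a_\ell}
\le\sqrt{a_ia_{i'}}+\sqrt{(1-a_i)(1-a_{i'})}\le1,
\]
by the Cauchy--Schwarz inequality.
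\end{proof}

We will always have $L=O(\log n)$, so that $\Lambda=\Ot(1)$.

\section{The General Algorithm}\label{sec:general}

We first remove the requirement that indices be distinct. For a partition $\pi$ of $\{1,\dots,k\}$, let $c_\pi=\prod_{S\in\pi}(-1)^{|S|-1}(|S|-1)!$. M\"obius inversion on partitions gives, for any function $F$,
\begin{equation}\label{eq:mobius}
\sum_{m_1,\dots,m_k\text{ distinct}}F(m_1,\dots,m_k)
=\sum_\pi c_\pi\sum_{\substack{m\text{ constant on}\\\text{the blocks of }\pi}}F(m_1,\dots,m_k).
\end{equation}
Let $h_\pi(z_1,\dots,z_k)$ be the value of $h$ when each $z_i$ is replaced by the argument of least index in its block. This is again a rank kernel, and \eqref{eq:mobius} shows that
\begin{equation}\label{eq:UV}
U(h)=V(g),\qquad g=\sum_\pi\frac{c_\pi n^{|\pi|}}{(n)_k}\,h_\pi.
\end{equation}
The rank kernel $g$ is a table of constant size that depends only on $h$ and $n$. It satisfies $|g|\le n(n+1)\cdots(n+k-1)/(n)_k\le4^k$.

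Take $L=\lceil\log_2n\rceil$, and let $\mu$ be the empirical distribution of the rank vectors. A weight is then found from $k$ range counts, and $V(g)$ is the sum of $w(v)g(v)$ over the leaves. Algorithm~\ref{alg} has a parameter $Q\ge1$. It explores the tree as long as the weight exceeds $Q^{-2}$, and it represents each remaining subtree by one random leaf. Its output is $\hat U=\textsc{Estimate}(\Gamma^k)$.

\begin{algorithm}[ht]
\caption{Unbiased estimation of $V(g)$.}\label{alg}
\begin{algorithmic}[1]
\Procedure{Estimate}{$v$}
\If{$w(v)=0$} \Return $0$ \EndIf
\If{$v$ is a leaf} \Return $w(v)g(v)$ \EndIf
\If{$w(v)>Q^{-2}$}
\State \Return the sum of \Call{Estimate}{$u$} over the children $u$ of $v$
\EndIf
\State $u\gets v$ \label{line:light}
\While{$u$ is not a leaf}
\State Replace $u$ by a child $u'$, chosen with probability $w(u')/w(u)$
\EndWhile
\State \Return $w(v)g(u)$
\EndProcedure
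\end{algorithmic}
\end{algorithm}

Call $v$ \emph{light} if the procedure is called on $v$ and reaches line~\ref{line:light}. The \emph{deterministic variant} returns $0$ at light nodes instead of sampling.

\begin{lem}\label{lem:alg}
Let $\mu$ be the empirical distribution of any $n$ points of $\Gamma$, and let $g$ be a rank kernel with $|g|\le K$. Algorithm~\ref{alg} uses $O(\Lambda LQ)$ counts of dyadic boxes and other operations. Its output satisfies
\[
E^*\hat U=V(g),\qquad
\Var^*\hat U\le\min\big\{K^2\Lambda Q^{-3},\ V(g^2)Q^{-2}\big\}.
\]
The deterministic variant has error at most $K\Lambda/Q$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:sqrt}, at most $\Lambda Q$ nodes have $\sqrt{w(v)}>1/Q$. There are thus at most $1+2^k\Lambda Q$ calls, and each needs $O(L)$ counts and other operations.

The nodes at which the recursion stops partition $\Gamma^k$. Those that are not light contribute their exact share of $V(g)$. From a light node $v$, the descent reaches a leaf $u\subseteq v$ with probability $w(u)/w(v)$. So $g(u)$ has the law of $g$ under $\mu^k$ conditioned on $v$, and $\hat U$ is unbiased. The descents are independent, which gives
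\[
\Var^*\hat U\le\sum_{v\text{ light}}w(v)\int_vg^2\,d\mu^k.
\]
Since $w(v)\le Q^{-2}$ at light nodes, this is at most $Q^{-2}V(g^2)$. It is also at most
\[
K^2\sum_{v\text{ light}}w(v)^2\le K^2Q^{-3}\sum_{v\text{ light}}\sqrt{w(v)}\le K^2\Lambda Q^{-3}.
\]
In the same way, the light nodes have total weight at most $\Lambda/Q$, which bounds the error of the deterministic variant.
\end{proof}

When the algorithm needs far fewer than $n$ counts, we can afford slow counts in return for fast preprocessing. The following is a simple form of a trade-off due to \citet{bm}.

\begin{lem}\label{lem:count}
Let $L=O(\log n)$ and fix $\varepsilon>0$. Any $n$ points of $\Gamma$ can be preprocessed in $O(n)$ time so that a dyadic box can be counted in $O(n^\varepsilon)$ time. They can also be preprocessed in $\Ot(n)$ time so that a count takes $O(\log n)$ time.
\end{lem}

\begin{proof}
Let $\beta\ge1$ be an integer. Consider each of the at most $(1+L/\beta)^d$ shapes of dyadic boxes whose sides are powers of $2^\beta$. Label every point by the box of that shape containing it, and sort the labels. They have $O(\log n)$ bits, so radix sort takes $O(n)$ time per shape. Any dyadic box is a disjoint union of at most $2^{\beta d}$ boxes of one such shape, and each of these is counted by binary search. Take $\beta=\max\{1,\lfloor\varepsilon\log_2(n)/(2d)\rfloor\}$ for the first claim and $\beta=1$ for the second.
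\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:alg} to the kernel in \eqref{eq:UV}, with $K=4^k$. For (i), take $Q=n^{1-\gamma/4}$ and use Lemma~\ref{lem:count} with $\varepsilon=\gamma/8$. The time after preprocessing is $\Ot(n^{1-\gamma/8})=o(n)$. The variance is $\Ot(n^{-3+3\gamma/4})=O(n^{-3+\gamma})$. For (ii), take $Q=K\Lambda T$ and use the second part of Lemma~\ref{lem:count}.
\end{proof}

The second variance bound in Lemma~\ref{lem:alg} is useful for rare patterns. Let $h$ be an indicator that vanishes on tuples with ties. Then $g=n^kh/(n)_k$, so $\Var^*\hat U\le4^kU/Q^2$. The linear time algorithm therefore has vanishing relative error whenever the frequency $U$ is at least $n^{-2+\gamma}$.

\section{Optimality of the Algorithm}

The lower bound uses samples that hide many signs. Every sign moves the statistic, but a range count can see only a few of them. The construction is given in Appendix~\ref{app}.

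\begin{lem}\label{lem:hard}
Let $h$ be as in Theorem~\ref{thm:lower}. There are constants $c_0,C_0>0$ with the following property. For all positive integers $M$ and $n\ge C_0M^2$, there is a family of untied samples of size $n$, indexed by $s\in\{-1,1\}^N$ for some $N\ge M^2/2$, such that:
\begin{enumerate}[(a)]
\item for each box, the range count is a function of at most $2d$ of the signs;
\item changing any one sign from $-1$ to $1$ increases $U$ by at least $c_0M^{-4}$, whatever the other signs are.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $M=\lceil\sqrt{8dT}\rceil$. For small $c$, the assumption $T\le cn$ gives $n\ge C_0M^2$. Whenever the algorithm asks for a count, reveal to it the signs in (a), which can only help it. It sees at most $2dT\le M^2/4$ signs, so at least $M^2/4$ remain unseen.

A deterministic algorithm gives the same output whether the unseen signs are all $-1$ or all $1$. By (b), the two values of $U$ differ by at least $c_0M^{-2}/4$. The error on one of these samples is at least half of this, which has order $T^{-1}$.

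For a randomized algorithm, draw $s$ uniformly at random. Condition on the random choices of the algorithm and on the signs it has seen. Its output is then fixed, while the unseen signs are still independent and uniform. By (b), each unseen sign has conditional covariance at least $c_0M^{-4}/2$ with $U$. Bessel's inequality shows that the conditional variance of $U$ is at least
\[
\frac{M^2}{4}\cdot\frac{c_0^2}{4M^8}=\frac{c_0^2}{16M^6}.
\]
This bounds the mean squared error from below on average over $s$, and hence for some $s$. It has order $T^{-3}$.
\end{proof}

\section{The Algorithm for Higher Orders of Degeneracy}\label{sec:null}

We now prove Theorem~\ref{thm:null}. All laws with continuous and mutually independent coordinates give the same distribution of patterns. Let $\theta$ be the mean of $h$ under such a law, and let $r$ be as in the introduction. Both depend only on $h$. The plan is to write $U-\theta$ as a sum over leaves in which every term is as degenerate as $U$ itself, and then to sample the terms.

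Choose $L$ with $dn^2\le2^L<2dn^2$. In this section $w$ is the weight for the \emph{uniform} measure $\mu$ on $\Gamma$. Let $g$ be the mean of $h$ when ties are broken uniformly at random, independently in each coordinate. Then $g$ is a symmetric rank kernel with $|g|\le1$, and $g=h$ on untied tuples.

Let $W_1,\dots,W_n$ be independent and uniform on $\Gamma$. Adding independent uniform noise from $[0,1)^d$ to each $W_i$ gives points with independent continuous coordinates. The conditional mean of $h$ at the first $k$ of these points, given the $W_i$, is $g(W_1,\dots,W_k)$. So the conditional mean of $g$ given fewer than $r$ arguments is $\theta$.

It follows that $g=\theta+\Pi g$ everywhere on $\Gamma^k$, where the linear map $\Pi$ retains the terms of order at least $r$ in the Hoeffding decomposition under $\mu^k$. For the indicator of a leaf $v=B_1\times\dots\times B_k$,
\begin{equation}\label{eq:proj}
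\Pi1_v(z_1,\dots,z_k)=\sum_{\substack{S\subseteq\{1,\dots,k\}\\|S|\ge r}}\ \prod_{i\in S}\big(1_{B_i}(z_i)-\mu(B_i)\big)\prod_{i\notin S}\mu(B_i).
\end{equation}
Let $U_v$ be the average of $\Pi1_v(W_{m_1},\dots,W_{m_k})$ over distinct indices. Since $g$ is the sum of $g(v)1_v$ over the leaves, the statistic of $W_1,\dots,W_n$ is
\begin{equation}\label{eq:leafsum}
U(g)=\theta+\sum_{v\text{ leaf}}g(v)U_v.
\end{equation}

Consider a term of \eqref{eq:proj} with $|S|=j$. Its second moment is at most $w(v)$. Its values at two $j$-tuples of distinct observations are orthogonal unless the tuples consist of the same observations. Its average over all such tuples therefore has second moment at most $j!\,w(v)/(n)_j$. There are at most $2^k$ terms, so for a constant $C$,
\begin{equation}\label{eq:Uv}
EU_v^2\le Cn^{-r}w(v).
\end{equation}
Moreover, $U_v$ can be computed from $O(1)$ counts of dyadic boxes. Indeed, applying \eqref{eq:mobius} to each product in \eqref{eq:proj} leaves only sums over a single observation, and a nonempty intersection of dyadic boxes is a dyadic box.

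We draw a random leaf as follows. List the at most $\Lambda$ types of leaves, which takes $\Ot(1)$ time by the encoding in the proof of Lemma~\ref{lem:sqrt}. Pick one uniformly and descend from the root as it dictates. Whenever a group stays together, toss a fair coin to choose its half. Each toss halves the probability of the path and divides the weight by at least four. The probability $q(v)$ of reaching the leaf $v$ is thus known at the end of the descent, and
\begin{equation}\label{eq:q}
q(v)\ge\sqrt{w(v)}/\Lambda.
\end{equation}
With $T$ independent leaves $v_1,\dots,v_T$, put
\[
\tilde U=\theta+\frac1T\sum_{t=1}^T\frac{g(v_t)U_{v_t}}{q(v_t)}.
\]
Given the $W_i$, this is unbiased for \eqref{eq:leafsum}. By \eqref{eq:Uv}, \eqref{eq:q} and Lemma~\ref{lem:sqrt},
\begin{equation}\label{eq:nullvar}
E\big(\tilde U-U(g)\big)^2\le\frac1T\sum_{v\text{ leaf}}\frac{EU_v^2}{q(v)}
\le\frac{C\Lambda}{Tn^r}\sum_{v\text{ leaf}}\sqrt{w(v)}\le\frac{C\Lambda^2}{Tn^r}.
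\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:null}]
We construct the $W_i$ from the data. In each coordinate, draw $n$ independent uniform elements of $\{0,\dots,2^L-1\}$, and start again if two coincide. Sort them by radix sort and assign them to the observations in order of rank. This takes expected time $O(n)$. The resulting points have the same ranks as the data, so their statistic $U(g)$ equals $U$. Hence $E^*\tilde U=U$.

Under mutual independence, the $d$ rankings are independent uniform permutations. The $W_i$ then have the law of independent uniform points of $\Gamma$ conditioned on having no ties. That event has probability at least $1-d\binom n22^{-L}\ge1/2$, so \eqref{eq:nullvar} holds with an extra factor of two.

Take $T=\lceil n^{1-\gamma/2}\rceil$. Then $E(\tilde U-U)^2=O(n^{-r-1+\gamma})$, whereas $\Var U$ has order $n^{-r}$. By Lemma~\ref{lem:count} with $\varepsilon=\gamma/4$, the $T$ terms are computed in $O(n)$ time.
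\end{proof}

\section{The Algorithm for All Pairs of Variables}\label{sec:matrix}

Algorithm~\ref{alg} reaches error $1/n$ with only $\Ot(n^{2/3})$ counts. This allows us to spend less than linear time on each pair of variables, provided that the counts are produced for all pairs together.

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Let $M=\lceil n^{1/3+\delta}\rceil$ and $b=\lceil n/M\rceil$. Replace each rank $R$ by its \emph{bin} $\lfloor R/b\rfloor\in\{0,\dots,M-1\}$. Let $g$ be the kernel in \eqref{eq:UV}. For a pair of variables, let $\bar V$ be the value of $V(g)$ on the binned data. We estimate $\bar V$ and $U-\bar V$ independently.

For each $a\in\{0,\dots,M-1\}$, let $X_a$ be the $n\times n$ matrix whose entry $(m,j)$ indicates that observation $m$ of variable $j$ has bin at most $a$. The $M^2$ products $X_a^{\top}X_{a'}$ contain the cumulative contingency tables of all pairs. Given these, any box of the binned data of any pair is counted in constant time. Run Algorithm~\ref{alg} on each binned pair with $Q=(\Lambda n)^{1/3}M$. By Lemma~\ref{lem:alg}, this gives an unbiased estimate of $\bar V$ with variance $O(n^{-1}M^{-3})$. Its cost per pair is $\Ot(n^{1/3}M)$, which is $\Ot(M^2)$.

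Next draw $nM^2$ independent uniform tuples from $\{1,\dots,n\}^k$, the same for all pairs. For each pair, average over these tuples the difference between $g$ on the original data and $g$ on the binned data. This is unbiased for $V(g)-\bar V=U-\bar V$.

The difference is bounded. It vanishes unless, in one of the two variables, two members of the tuple have different ranks in the same bin. If $R'<R$ are ranks that occur, then exactly $R-R'$ observations have rank in $[R',R)$. So at most $b-1<n/M$ observations lie strictly below a given one in its bin. The difference is therefore nonzero with probability at most $2k^2/M$, and the average has variance $O(n^{-1}M^{-3})$.

To compute the averages, form for each one-dimensional pattern $\sigma$ the $nM^2\times n$ matrix $Y_\sigma$ that indicates which tuples have pattern $\sigma$ in which variables. A bivariate pattern is a pair $(\sigma,\sigma')$, so the sums of $g$ over the sampled tuples are the entries of
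\[
\sum_{\sigma,\sigma'}g(\sigma,\sigma')\,Y_\sigma^{\top}Y_{\sigma'}.
\]
The same applies to the binned data. Each of these $O(1)$ products splits into $M^2$ products of $n\times n$ matrices.

In all we use $M^2n^{\omega+o(1)}$ operations, and each estimate has variance $O(n^{-1}M^{-3})=O(n^{-2-3\delta})$.
\end{proof}

A subcubic cost does not require the recent bound on $\omega$. Let $\omega(x)$ be the exponent for multiplying an $n\times n^x$ matrix by an $n^x\times n$ matrix. This function is convex, and \citet{legall} shows that $\omega(3/4)<2.2$, $\omega(3/2)<2.81$ and $\omega(2)<3.26$. The tables above form one product of an $nM\times n$ matrix by an $n\times nM$ matrix. As $\delta\to0$, its exponent tends to $\frac43\omega(3/4)<2.94$. The exponent for $Y_\sigma^\top Y_{\sigma'}$ tends to $\omega(5/3)<2.96$. So for small $\delta>0$ the cost is $O(n^{2.97})$.

\section{Conclusion}

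Every rank U-statistic of fixed order and dimension can be estimated without bias, in the time needed to sort the data, with an error far below $1/n$. The relative variance tends to one whenever the variance of the statistic has order at least $n^{-2}$. A second estimator achieves the same for every order of degeneracy under mutual independence of continuous coordinates. Both results come from Lemma~\ref{lem:sqrt}, which exploits the fact that a comparison remains undecided only while two points share an interval.

The results are asymptotic. The bound $\Lambda$ has order $(\log n)^{d(k-1)+1}$, and we have not measured running times. Theorem~\ref{thm:lower} concerns only algorithms based on range counts. We do not know whether linear time suffices for relative variance tending to one when $r\ge3$ and the law of the data is arbitrary and unknown.

\appendix

\section{Proof of Lemma~\ref{lem:hard}}\label{app}

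The proof has four steps. Throughout, $C$ denotes constants that depend only on $h$.

\medskip\noindent
(i) \emph{A density at which two coordinates interact.}
A \emph{step density} is a probability density on $[0,1]^d$ that is constant on the boxes of a finite grid. For independent $Z_1,\dots,Z_k$ with step density $f$, put
\[
\theta(f)=Eh(Z_1,\dots,Z_k),\qquad\varphi_f(z)=Eh(z,Z_2,\dots,Z_k).
\]
All product densities give the same value $\theta_0$ of $\theta$.

Some step density $f_1$ has $\theta(f_1)\ne\theta_0$. Suppose otherwise, and take an untied tuple $(z_1,\dots,z_k)$ in the open cube. Mix, with weights $t_1,\dots,t_k$, the uniform densities on small cubes about the $z_i$ whose projections on each axis are disjoint. The value of $\theta$ is a homogeneous polynomial of degree $k$ in the weights, so it must be $\theta_0(t_1+\dots+t_k)^k$. Comparing coefficients of $t_1\cdots t_k$ gives $h(z_1,\dots,z_k)=\theta_0$. Then $h$ is constant on untied tuples, a contradiction.

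Let $f_0$ be the product of the margins of $f_1$, and let $f_t=(1-t)f_0+tf_1$. For some $t\in(0,1)$,
\[
0\ne\frac{d}{dt}\theta(f_t)=k\int\varphi_{f_t}\,(f_1-f_0).
\]
Write $f=f_t$ and $\varphi=\varphi_f$. All one-dimensional margins of $f_1-f_0$ vanish, so $\varphi$ is not a sum of functions of single coordinates.

The function $\varphi$ is continuous by dominated convergence. It is also a polynomial on each box of the grid. To see this, cut the grid by the $d$ coordinate hyperplanes through $z$. Each piece has a probability that is polynomial in $z$. Given the pieces containing $Z_2,\dots,Z_k$, the law of the pattern does not depend on the position of $z$ within its box.

If all mixed second derivatives of $\varphi$ vanished inside the boxes, then by continuity all mixed second differences would vanish on the cube. This would make $\varphi$ a sum of functions of single coordinates. So, after relabelling the coordinates, $|\partial_1\partial_2\varphi|\ge\kappa>0$ on an open cube $\Omega$ of some side $\lambda$, inside one box of the grid. We may assume that the derivative is positive there, since replacing $h$ by $-h$ only reverses the roles of the two signs.

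\medskip\noindent
(ii) \emph{The samples.}
Divide the projection of $\Omega$ on the first two coordinates into $M\times M$ equal squares. Each square $e$ is the intersection of a vertical and a horizontal strip. A point is said to lie in a strip or square if its first two coordinates do.

In the interior of each square choose a rectangle $[x,x']\times[y,y']$ with sides at least $\lambda/(2M)$. Choose also $u\in\R^{d-2}$ with $(x,y,u)\in\Omega$. Make these choices so that, in each coordinate, all chosen values are distinct. For a set $S$ of $k-1$ points define
\[
D_e(S)=h((x,y,u),S)+h((x',y',u),S)-h((x,y',u),S)-h((x',y,u),S).
\]
Say that $S$ \emph{hits} $e$ if it has a point in each of the two strips of $e$, possibly the same point. Then $|D_e|\le4$, and $D_e(S)=0$ unless $S$ hits $e$. For $k-1$ independent points with density $f$, the probability of a hit is at most $CM^{-2}$, because $f$ is bounded. The mean of $D_e$ is a mixed second difference of $\varphi$, so it is at least $2c_1M^{-2}$, where $c_1=\kappa\lambda^2/8$.

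Let $0<\eta\le1/4$ be a constant to be chosen, and put $q=\lfloor\eta n/M^2\rfloor$. Draw $n_0=n-2qM^2\ge n/2$ independent \emph{base points} with density $f$. Let $\bar D_e$ be the average of $D_e$ over their subsets of size $k-1$. The standard variance bound for U-statistics \citep[Section 5.2]{serfling} gives
\[
\Var\bar D_e\le\frac{k-1}{n_0}\,ED_e^2\le\frac{C}{nM^2}.
\]
Call $e$ \emph{good} if $\bar D_e\ge c_1M^{-2}$, each of its strips contains at most $12\|f\|_\infty n/M$ base points, and $e$ contains at most $12\|f\|_\infty n/M^2$ of them. By Chebyshev's inequality, the first condition fails with probability at most $CM^2/n$, which is at most $1/4$ for large $C_0$. By Markov's inequality, each of the three counts is too large with probability at most $1/12$. We can therefore fix base points for which at least half of the squares are good, and which have no ties with each other or with the chosen values.

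To each square we add $q$ \emph{twin pairs}. A twin pair has two states:
\[
\begin{aligned}
\text{state }{+1}:&\qquad(\tilde x,\tilde y,\tilde u)\ \text{ and }\ (\tilde x',\tilde y',\tilde u'),\\
\text{state }{-1}:&\qquad(\tilde x,\tilde y',\tilde u)\ \text{ and }\ (\tilde x',\tilde y,\tilde u').
\end{aligned}
\]
Here $\tilde x,\tilde x',\tilde y,\tilde y'$ are perturbations of $x,x',y,y'$, and both $\tilde u$ and $\tilde u'$ are perturbations of $u$. They are chosen separately for each pair so that no ties remain. All perturbations of a chosen value lie in a short interval around it, which we call its \emph{cluster}. We take the clusters in each coordinate to be disjoint, free of base points, and so short that the twins stay in the interior of their square.

The sample indexed by $s$ has one sign $s_e$ for each good square $e$, and all pairs of that square are in state $s_e$. The pairs of the other squares are in state $1$.

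\medskip\noindent
(iii) \emph{Property (a).}
The set of values in each coordinate does not depend on the signs. A box of ranks thus corresponds to a fixed box $J_1\times J_2\times J$ of values, where $J\subseteq\R^{d-2}$. Switching one pair from state $-1$ to state $1$ changes the count by
\[
\big(1_{J_1}(\tilde x)1_J(\tilde u)-1_{J_1}(\tilde x')1_J(\tilde u')\big)\big(1_{J_2}(\tilde y)-1_{J_2}(\tilde y')\big).
\]
If $1_J(\tilde u)\ne1_J(\tilde u')$, then an endpoint of a side of $J$ lies in a cluster of this square. That happens for at most $2(d-2)$ squares. Otherwise the change is zero unless a corner of $J_1\times J_2$ lies in the interior of the square, which happens for at most four squares. So the count depends on at most $2d$ signs.

\medskip\noindent
(iv) \emph{Property (b).}
Switch one pair in a good square $e$ from state $-1$ to state $1$, with all other pairs in arbitrary states. We bound the change in $\binom nkU$, the sum of $h$ over all $k$-subsets of the sample. The subsets that contain both twins contribute at most $Cn^{k-2}$ in absolute value. Those that contain exactly one contribute $\sum_S\tilde D(S)$, where $S$ runs over the $(k-1)$-subsets of the other $n-2$ points and
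\[
\tilde D(S)=h((\tilde x,\tilde y,\tilde u),S)+h((\tilde x',\tilde y',\tilde u'),S)-h((\tilde x,\tilde y',\tilde u),S)-h((\tilde x',\tilde y,\tilde u'),S).
\]
If $S$ contains no twin from the square $e$, then $\tilde D(S)=D_e(S)$. If it contains one, then it hits $e$. In either case $\tilde D(S)=0$ unless $S$ hits $e$.

The sets $S$ made of base points contribute at least $\binom{n_0}{k-1}c_1M^{-2}$. For the remaining sets, note that there are at most $2\eta n$ twins in all, at most $2\eta n/M$ in each strip, and at most $2\eta n/M^2$ in $e$. Since $e$ is good, each of its strips contains at most $Cn/M$ points of the sample, and $e$ contains at most $Cn/M^2$. A set that hits $e$ has either a point in $e$ or two different points in the two strips. Hence at most $C\eta n^{k-1}M^{-2}$ sets $S$ hit $e$ and contain a twin. The total change is therefore at least
\[
\binom{n_0}{k-1}\frac{c_1}{M^2}-\frac{C\eta n^{k-1}}{M^2}-Cn^{k-2},
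\]
where $C$ does not depend on $\eta$ or $C_0$.

Choose $\eta$ small, and then $C_0\ge1/\eta$ large. Since $n_0\ge n/2$ and $n\ge C_0M^2$, switching the pair increases $U$ by at least $c_2/(nM^2)$ for a constant $c_2>0$. Changing the sign $s_e$ amounts to switching $q\ge\eta n/(2M^2)$ pairs one after another. It thus increases $U$ by at least $\frac12c_2\eta M^{-4}$, which proves (b). \qed

\end{document}
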